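\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\begin{document}

\title{Absence of traps for concave objectives, at every time, in a 1D box with a time dependent delta potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum particle in a 1D box with a bounded static potential is controlled through the real, unconstrained strength of one point interaction. We maximize a concave $C^2$ function of finitely many transition amplitudes; this includes minimizing the distance to a target state or gate. For every control time, we prove that a control satisfying the second order necessary conditions is a global maximizer, and that the nonempty strict superlevel sets in $H^1_0$ are contractible. Next, assume that the nonzero values of the eigenfunctions at the interaction point are bounded away from zero. For $H^1_0$ controls and finitely many $H^2$ states in the subspace coupled to the interaction, local exact controllability with square root cost holds around a trajectory if and only if a second control has the same endpoint. Both properties hold for all trajectories beyond a fixed time, which can be taken equal to $2\pi$ for the free box $[-\pi,\pi]$ with the interaction at its center.
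\end{abstract}

\section{Introduction}

We study the optimization of the dynamics generated in $I=[-\pi,\pi]$ by
\begin{equation}\label{eq:H}
H_{\alpha(t)}=-\frac{d^2}{dx^2}+V(x)+\alpha(t)\,\delta_a ,
\end{equation}
with Dirichlet boundary conditions. The potential $V$ is real and bounded, $a$ is an interior point, and the real function $\alpha$ is the only control. The final state depends on $\alpha$ in a nonlinear way. Our question is whether a control which cannot be improved by small changes is the best possible one.

Time dependent point interactions can be treated through a scalar integral equation, the charge equation (e.g.\ in \cite{HMN}). For $V=0$ and $a=0$, Mantile \cite{Ma} used it to prove that the end-point map is $C^1$, and studied the local controllability around even eigenstates for $T\ge8\pi$. The solutions of the linearized problem constructed there are complex valued, and general initial states and reference controls are left untreated. Approximate controllability in large time was obtained for the even states of this model in \cite{BLP}, and for bounded rank-one controls in \cite{Lo}, where a speed limit is also proved. For distributed potentials, local exact controllability around the ground state goes back to \cite{Be,BL}, simultaneous controllability is treated in \cite{MN}, and quadratic obstructions in small time were found in \cite{Co,BM}. Recent small time results with several controls are in \cite{BDR,Ne}. The local analysis in these works is carried out around specially chosen trajectories.

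Controls are usually computed by local optimization, and then all trajectories matter. A \emph{trap} is a local maximum of the objective which is not global. Rabitz, Hsieh and Rosenthal \cite{RHR} argued that quantum control problems have no traps. Their argument assumes that the differential of the end-point map is surjective. This assumption fails at singular controls, and there are systems with traps, or with non optimal critical points whose Hessian is negative semidefinite \cite{PT,FS,PV}. The generic statement of \cite{RRW} has been contested in \cite{Zh}; a recent account of the question is given in \cite{Wi}. Absence of traps has been proved for two-level systems \cite{PI} and for a stationary transmission problem \cite{PT2}. We know of no published result which excludes traps, for all times and all targets, in a system with one time dependent control and more than two levels.

We prove such a result for (\ref{eq:H}), with unconstrained controls and with objectives which are concave $C^2$ functions of finitely many transition amplitudes (Theorem \ref{th:1}). Neither controllability nor genericity is assumed. In particular, the result applies to singular controls, and to times so short that the target cannot be approached. Under a lower bound on the nonzero values of the eigenfunctions at $a$, we then characterize the $H^1_0$ controls around which finitely many regular states are locally exactly controllable with square root cost (Theorem \ref{th:2}). They are those which share their endpoint with another control. Beyond a time independent of the states, of their number and of the control, all controls have this property.

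The proofs rest on one quadratic form $Q$, attached to a reference trajectory. Since the interaction has rank one, the effect of an arbitrarily large change of the control is a linear term minus a limit of sums of values of $Q$. Since the particle is confined, each value of $-Q$ is a limit of second variations, along controls resonating with one isolated high energy level. Thus local information on the Hessian gives a global inequality. The high levels play the role of the spare columns in low rank semidefinite programming \cite{BuMo}, or of the spare neurons in \cite{VBB}. Three known tools are also used: resonant averaging (e.g.\ in \cite{Ch}), regular zeros of the Hessian \cite[Ch.\ 20]{AS}, and the storage functions of Willems \cite{Wil}. The form $Q$ is introduced in Section \ref{sec:dyn}, and the two theorems are proved in Sections \ref{sec:land} and \ref{sec:loc}.

\section{The Model}

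Let $V\in L^\infty(I,\mathbb R)$, $a\in(-\pi,\pi)$ and $A=-\Delta_I^D+V$, where $\Delta_I^D$ is the Dirichlet Laplacian. The spectrum $\Lambda=\{\lambda_k\}_{k\ge1}$ of $A$ is simple. The real normalized eigenfunctions $\psi_k$ can be chosen so that (\cite[Ch.\ 2]{PoTr})
\begin{equation}\label{eq:asym}
\lambda_k=\frac{k^2}4+O(1),\qquad b_k:=\psi_k(a)=\frac{\sin(k\pi\vartheta)}{\sqrt\pi}+O\Big(\frac1k\Big),\qquad \vartheta=\frac{a+\pi}{2\pi}.
\end{equation}
Hence $|\lambda_k-\lambda_l|\gtrsim|k^2-l^2|$. As the gaps tend to infinity, the Ingham--Haraux theorem \cite{Ha} gives, for every bounded interval $J$ of positive length,
\begin{equation}\label{eq:ingham}
\sum_k|c_k|^2\lesssim\int_J\Big|\sum_kc_ke^{-i\lambda_kt}\Big|^2dt\lesssim\sum_k|c_k|^2 ,
\end{equation}
with constants depending only on $V$ and on the length of $J$.

Fix $T>0$ and define the operators, with values in $L^2(0,T)$,
\[
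E_0\varphi=\sum_kb_k(\psi_k,\varphi)e^{-i\lambda_kt},\qquad Ug=\sum_kb_k^2\int_0^te^{-i\lambda_k(t-s)}g(s)\,ds .
\]
The first one is bounded on $L^2(I)$ by (\ref{eq:ingham}), and $E_0^*g=\sum_kb_k\big(\int_0^Te^{i\lambda_ks}g(s)\,ds\big)\psi_k$. As in \cite{Ma}, the problem $i\partial_t\psi=H_{\alpha(t)}\psi$, $\psi|_{t=0}=\varphi$, is understood in the mild form
\begin{equation}\label{eq:mild}
y+iU(\alpha y)=E_0\varphi,\qquad \psi(t)=S_\alpha(t)\varphi:=e^{-itA}\big(\varphi-iE_0^*(1_{[0,t]}\alpha y)\big).
\end{equation}
Here $y(t)$ is the trace $\psi(a,t)$ and $-\alpha y$ is the charge. We shall see that (\ref{eq:mild}) defines a unitary operator $S_\alpha(t)$ for every real $\alpha\in L^\infty(0,T)$. For an $n$-tuple $\Phi=(\varphi_1,\dots,\varphi_n)$ of initial states, the end-point map is
\[
\Gamma(\alpha)=\big(S_\alpha(T)\varphi_1,\dots,S_\alpha(T)\varphi_n\big).
\]
We write $\cA=H^1_0(0,T;\mathbb R)$. Given $\chi_1,\dots,\chi_m\in L^2(I)$ and a real function $f$ on $\mathbb C^{m\times n}$, set
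\begin{equation}\label{eq:J}
\cJ(\alpha)=f(X(\alpha)),\qquad X(\alpha)_{ij}=(\chi_i,S_\alpha(T)\varphi_j).
\end{equation}
For $m=n$ and $f(X)=\re\tr X$, maximizing $\cJ$ means minimizing $\sum_j\|S_\alpha(T)\varphi_j-\chi_j\|^2$. This is the preparation of a state if $n=1$, and of a gate if $n>1$. Another concave example is $f(X)=-\sum|X_{ij}-X^0_{ij}|^2$, which prescribes a block of the propagator.

\begin{theorem}\label{th:1}
Let $V$, $a$, $T>0$ and $\varphi_j,\chi_i\in L^2(I)$ be arbitrary, and let $f$ be concave and $C^2$.

\noindent$1)$ Assume that $\alpha\in L^\infty(0,T;\mathbb R)$ satisfies
\begin{equation}\label{eq:soc}
\cJ'(\alpha)\beta=0,\qquad \cJ''(\alpha)(\beta,\beta)\le0\qquad\text{for all }\beta\in C_c^\infty(0,T;\mathbb R).
\end{equation}
Then $\cJ(\alpha)\ge\cJ(\tilde\alpha)$ for all $\tilde\alpha\in L^\infty(0,T;\mathbb R)$. In particular, every local maximum of $\cJ$, in $L^\infty$ or in $\cA$, is global.

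\noindent$2)$ For every $c\in\mathbb R$, the set $\{\alpha\in\cA:\cJ(\alpha)>c\}$ is empty or contractible.
\end{theorem}

The modes with $b_k=0$ evolve freely. Let $D=\{k:b_k\ne0\}$, let $\cH$ be the closed span of $\{\psi_k\}_{k\in D}$, and put $\cW=\cH\cap H^2\cap H^1_0(I)$. The set of orthonormal $n$-tuples in $\cW$, with the $H^2$ distance, is denoted by $\Sigma_n$. Our second result assumes
\begin{equation}\label{eq:N}
\inf_{k\in D}|b_k|>0 .
\end{equation}
This holds if $V=0$ and $a/\pi$ is rational. It also holds if $V$ is even and $a=0$; in this case $\cH$ is the space of even functions.

\begin{theorem}\label{th:2}
Assume (\ref{eq:N}), and let $n\ge1$, $\Phi\in\Sigma_n$, $\alpha\in\cA$.

\noindent$1)$ For every $T>0$ the following properties are equivalent.
\begin{itemize}
\item[(a)] Every $\Psi\in\Sigma_n$ close enough to $\Gamma(\alpha)$ equals $\Gamma(\alpha+\beta)$ for some $\beta\in\cA$ with $\|\beta\|_{H^1}\le c\|\Psi-\Gamma(\alpha)\|_{H^2}^{1/2}$, where $c$ is independent of $\Psi$.
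\item[(b)] There is $\tilde\alpha\in\cA$, $\tilde\alpha\ne\alpha$, with $\Gamma(\tilde\alpha)=\Gamma(\alpha)$.
\end{itemize}

\noindent$2)$ There is $T_*<\infty$, depending only on $V$ and $a$, such that (a) and (b) hold whenever $T>T_*$. For $V=0$, $a=0$ one can take $T_*=2\pi$, and no value smaller than $\pi$ is admissible.

\noindent$3)$ Let $T>T_*$, and let $\mathcal F(\Psi)$ be either $\sum_jp_j(\Psi_j,O\Psi_j)$ or $|\sum_j(\chi_j,\Psi_j)|^2$, where $p_j\in\mathbb R$, $\chi_j\in L^2(I)$ and $O$ is a symmetric operator defined on $\cW$. Then every local maximum of $\mathcal F\circ\Gamma$ in $\cA$ has the value $\sup_{\Sigma_n}\mathcal F$.
\end{theorem}

\begin{remark}
Theorem \ref{th:1} does not assert that the supremum is attained; an attained maximum with imperfect fidelity is exhibited in Section \ref{sec:time}. The transition probability $|X_{11}|^2$ is not concave, and we exclude its traps only through point $3)$ of Theorem \ref{th:2}. The optimal value of $T_*$ is not determined here.
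\end{remark}

Theorem \ref{th:1} follows from Propositions \ref{pr:max} and \ref{pr:path}. Theorem \ref{th:2} follows from Propositions \ref{pr:open}, \ref{pr:rigid} and \ref{pr:time}.

\emph{Notation:} Scalar products are antilinear in the first argument, $\|\cdot\|$ is an $L^2$ norm, and $\lesssim$ means inequality up to a constant. An $n$-tuple of states is viewed as a linear map on $\mathbb C^n$, so that $\Phi^*\Xi$ is a matrix and $(\Phi,\Xi)=\tr\Phi^*\Xi$. Its trace at $a$ is a row vector. Functions of $t$ also denote multiplication operators, and $\cI g(t)=\int_0^tg$.

\section{The dynamics and its variations}\label{sec:dyn}

\subsection{The charge equation}

Put $\|g\|_\gamma=\|e^{-\gamma t}g\|$ and $U[\omega]=e^{i\omega t}Ue^{-i\omega t}$. A superscript $M$ indicates that $b_k$ is replaced by $0$ for $k>M$.

\begin{lemma}\label{le:U}
For $\gamma\ge1$, the operators $U$ and $U^M$ have norm $\lesssim\gamma^{-1/2}$ with respect to $\|\cdot\|_\gamma$, uniformly in $M$. As $M\to\infty$, $U^M\to U$ and $U^{M*}\to U^*$ strongly. Moreover, in the strong sense,
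\begin{equation}\label{eq:Ulim}
U[\omega]\to0\ \text{ as }\dist(\omega,\Lambda)\to\infty,\qquad U[\lambda_N]-b_N^2\,\cI\to0\ \text{ as }N\to\infty .
\end{equation}
\end{lemma}

\begin{proof}
Let $U'$ be the part of the series defining $U$ which corresponds to $\Lambda'\subset\Lambda$. Then $e^{-\gamma t}U'e^{\gamma t}$ is the compression to $(0,T)$ of the Fourier multiplier acting on $e^{-i\tau t}$ as $\sum_{\lambda_k\in\Lambda'}b_k^2(\gamma+i(\lambda_k-\tau))^{-1}$. If $\lambda_l\in\Lambda'$ is nearest to $\tau$, then $|\lambda_k-\tau|\gtrsim\dist(\tau,\Lambda')+(k-l)^2$ for $\lambda_k\in\Lambda'$. The symbol is therefore bounded by a constant times
\[
\sum_{j\in\mathbb Z}\big(\gamma+\dist(\tau,\Lambda')+j^2\big)^{-1}\lesssim\big(\gamma+\dist(\tau,\Lambda')\big)^{-1/2}.
\]
This gives the norm bounds. Conjugation by $e^{i\omega t}$ replaces $\tau$ with $\tau+\omega$. The three limits follow by dominated convergence, taking $\Lambda'=\{\lambda_k\}_{k>M}$, $\Lambda'=\Lambda$ and $\Lambda'=\Lambda\setminus\{\lambda_N\}$ respectively.
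\end{proof}

If $\alpha$ stays in a bounded subset of $L^\infty$, a fixed large $\gamma$ makes the norm of $U\alpha$ at most $1/2$. Thus (\ref{eq:mild}) has a unique solution $y=E_\alpha\varphi$, where
\[
E_\alpha=(1+iU\alpha)^{-1}E_0,\qquad G_\alpha:=(1+iU\alpha)^{-1}U .
\]
These operators are analytic in $\alpha$ and bounded on bounded subsets of $L^\infty$. Passing to the limit in the Neumann series, we see that $E^M_\alpha$, $G^M_\alpha$, $S^M_\alpha(t)$ converge strongly to $E_\alpha$, $G_\alpha$, $S_\alpha(t)$, and so do their adjoints.

By Dirichlet's approximation theorem, there is an infinite set $\mathcal N\subset\mathbb N$ along which $N\vartheta\to\vartheta$ modulo $2$ and $N\sqrt2\to\sqrt2$ modulo $1$. From now on $N\to\infty$ in $\mathcal N$. By (\ref{eq:asym}),
\begin{equation}\label{eq:calN}
b_N\to b:=\pi^{-1/2}\sin\pi\vartheta>0,\qquad \dist(2\lambda_N,\Lambda)\to\infty .
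\end{equation}
For a real $\alpha\in L^\infty$ and a complex $w\in L^\infty$, define the real control
\begin{equation}\label{eq:betaN}
\beta_N[w]=b^{-1}\big(w\,e^{-i\theta-i\lambda_Nt}+\bar w\,e^{i\theta+i\lambda_Nt}\big),\qquad\theta=b^2\,\cI\alpha .
\end{equation}

\begin{lemma}\label{le:res}
For $g_1,g_2\in L^2(0,T)$ one has $\big(\beta_N[w]g_1,G_\alpha\beta_N[w]g_2\big)\to\big(wg_1,\cI(wg_2)\big)$.
\end{lemma}

\begin{proof}
We have $e^{i\omega t}G_\alpha e^{-i\omega t}=(1+iU[\omega]\alpha)^{-1}U[\omega]$. By (\ref{eq:Ulim}), this tends strongly to $0$ for $\omega=-\lambda_N$. For $\omega=\lambda_N$ it tends to $(1+ib^2\cI\alpha)^{-1}b^2\cI=b^2e^{-i\theta}\cI e^{i\theta}$. Hence
\[
G_\alpha\beta_N[w]g_2=b\,e^{-i\theta-i\lambda_Nt}\,\cI(wg_2)+o(1)\quad\text{in }L^2 .
\]
Take the scalar product with $\beta_N[w]g_1$ and apply the Riemann--Lebesgue lemma.
\end{proof}

\subsection{Comparison of two evolutions}

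\begin{proposition}\label{pr:id}
Let $\alpha$ and $\tilde\alpha=\alpha+\beta$ be real and bounded. Then $S_\alpha(t)$ is unitary, and
\begin{gather}
G^M_\alpha=\sum_{k\le M}(E^M_\alpha\psi_k)\,\cI\,\overline{(E^M_\alpha\psi_k)},\qquad G_\alpha+G_\alpha^*=E_\alpha E_\alpha^*,\label{eq:G}\\
S_{\tilde\alpha}(t)^*S_\alpha(t)=1+iE_{\tilde\alpha}^*1_{[0,t]}\beta E_\alpha,\label{eq:first}\\
S_\alpha(T)^*S_{\tilde\alpha}(T)=1-iE_\alpha^*\beta E_\alpha-E_\alpha^*\beta G_{\tilde\alpha}\beta E_\alpha .\label{eq:second}
\end{gather}
\end{proposition}

\begin{proof}
Let $\delta^M=\sum_{k\le M}b_k\psi_k$. Then $S^M_\alpha(t)$ is the unitary propagator of $A+\alpha(t)\delta^M(\delta^M,\cdot)$, and $E^M_\alpha\varphi=(\delta^M,S^M_\alpha(t)\varphi)$. The solution of this equation with source $g(t)\delta^M$ and zero initial value has trace $-iG^M_\alpha g$. By Duhamel's formula, the kernel of $G^M_\alpha$ is therefore $1_{s<t}(\delta^M,S^M_\alpha(t)S^M_\alpha(s)^*\delta^M)$. Expanding in the basis $\{\psi_k\}$ gives (\ref{eq:G}) for finite $M$. Differentiating $S^M_{\tilde\alpha}(t)^*S^M_\alpha(t)$ gives (\ref{eq:first}) for finite $M$. These identities and the unitarity pass to the limit. Finally, exchange $\alpha$ and $\tilde\alpha$ in (\ref{eq:first}) and insert the resolvent identity $E_{\tilde\alpha}=E_\alpha-iG_{\tilde\alpha}\beta E_\alpha$. This yields (\ref{eq:second}).
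\end{proof}

Fix $\alpha$, $\Phi$ and a second $n$-tuple $\Xi$, with traces $y=E_\alpha\Phi$ and $\eta=E_\alpha\Xi$. For $w\in L^2(0,T)$ define
\begin{equation}\label{eq:Q}
z_w(t)=\int_0^twy,\qquad Q_\Xi(w)=\re\big(w\eta,\cI(wy)\big)=\re\int_0^T\bar w\,z_w\,\eta^*dt .
\end{equation}
The form $Q_\Xi$ is continuous on $L^2$. By Lemma \ref{le:res}, for bounded $w$,
\begin{equation}\label{eq:local}
\re\big(\beta_N[w]\eta,G_\alpha\beta_N[w]y\big)\to Q_\Xi(w).
\end{equation}
On the other hand, (\ref{eq:G}) and (\ref{eq:second}) give, for \emph{every} $\tilde\alpha=\alpha+\beta$,
\begin{equation}\label{eq:global}
\re\big(\Xi,S_\alpha(T)^*\Gamma(\tilde\alpha)-\Phi\big)=\int_0^T\beta\im(y\eta^*)\,dt-\lim_{M\to\infty}\sum_{k\le M}Q_\Xi\big(\beta\,\overline{E^M_{\tilde\alpha}\psi_k}\big).
\end{equation}

\section{The control landscape}\label{sec:land}

\subsection{Local maxima}

\begin{proposition}\label{pr:max}
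Let $f$ be $C^2$ and let $\alpha$ satisfy (\ref{eq:soc}). Then $df(X(\alpha))\big(X(\tilde\alpha)-X(\alpha)\big)\le0$ for every real $\tilde\alpha\in L^\infty(0,T)$.
\end{proposition}

\begin{proof}
Write $df(X(\alpha))Y=\re\sum\bar c_{ij}Y_{ij}$, and let $\Xi$ have components $S_\alpha(T)^*\sum_ic_{ij}\chi_i$. The quantity in the statement is then the left side of (\ref{eq:global}). By (\ref{eq:second}),
\begin{gather*}
\cJ'(\alpha)\beta=\int_0^T\beta\im(y\eta^*)\,dt,\\
\cJ''(\alpha)(\beta,\beta)=d^2f\big(X'(\alpha)\beta,X'(\alpha)\beta\big)-2\re(\beta\eta,G_\alpha\beta y).
\end{gather*}
The first condition in (\ref{eq:soc}) gives $\im(y\eta^*)=0$. In the second one take $\beta=\beta_N[w]$, with $we^{-i\theta}\in C_c^\infty(0,T)$. The entries of $X'(\alpha)\beta$ are integrals of $\beta$ against $L^1$ functions, so they tend to zero. Thus (\ref{eq:local}) gives $Q_\Xi(w)\ge0$. These $w$ are dense in $L^2$, hence $Q_\Xi\ge0$ everywhere, and the right side of (\ref{eq:global}) is nonpositive.
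\end{proof}

If $f$ is concave, $\cJ(\tilde\alpha)-\cJ(\alpha)\le df(X(\alpha))(X(\tilde\alpha)-X(\alpha))$. This proves point $1)$ of Theorem \ref{th:1}.

\subsection{Superlevel sets}

\begin{proposition}\label{pr:path}
Let $\mathcal K\subset\cA$ be compact, $\alpha_1\in\cA$ and $\varepsilon>0$. There is a continuous map $(\alpha_0,s)\mapsto\tilde\alpha$ from $\mathcal K\times[0,1]$ to $\cA$, equal to $\alpha_0$ at $s=0$ and to $\alpha_1$ at $s=1$, such that
\[
\big|X(\tilde\alpha)-(1-s)X(\alpha_0)-sX(\alpha_1)\big|<\varepsilon .
\]
\end{proposition}

\begin{proof}
By (\ref{eq:mild}), for any control $\alpha$,
\begin{equation}\label{eq:amp}
(\chi,S_\alpha(T)\varphi)=(\chi,e^{-iTA}\varphi)-i\big(E_0e^{iTA}\chi,\alpha E_\alpha\varphi\big).
\end{equation}
It is thus enough to approximate the convex combination of the two charges weakly in $L^2$. Let $\varphi$ be one of the $\varphi_j$; the control constructed below does not depend on $j$. All limits are uniform in $(\alpha_0,s)$, because the functions involved range over compact subsets of $L^2$, on which strong convergence is uniform.

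$1)$ Put $\beta=\alpha_1-\alpha_0$, $\alpha_s=\alpha_0+s\beta$, $y_i=E_{\alpha_i}\varphi$ for $i=0,1$, and $u=(1-s)y_0+sy_1$. Then
\begin{gather*}
(1-s)\alpha_0y_0+s\alpha_1y_1=\alpha_su+s(1-s)\beta(y_1-y_0),\\
\alpha_1y_1-\alpha_0y_0=\alpha_{1-s}(y_1-y_0)+\beta u .
\end{gather*}
Subtracting the two charge equations gives $y_1-y_0=-iG_{\alpha_{1-s}}\beta u$. Therefore
\[
(1-s)\alpha_0y_0+s\alpha_1y_1=Ru,\qquad u+iURu=E_0\varphi,
\]
where $R=\alpha_s-is(1-s)\beta G_{\alpha_{1-s}}\beta$.

$2)$ Replace $G$ with $G^M$ in $R$. By (\ref{eq:G}) we obtain
\[
R_M=\alpha_s-i\sum_{k\le M}\bar w_k\,\cI\,w_k,\qquad w_k=\sqrt{s(1-s)}\,\beta\,\overline{E^M_{\alpha_{1-s}}\psi_k}.
\]
The functions $w_k\in H^1_0$ depend continuously on $(\alpha_0,s)$ and vanish for $s=0,1$. For a fixed large $\gamma$, all the operators $UR_M$ have norm at most $1/2$, and $R_M\to R$ strongly. Hence $u_M=(1+iUR_M)^{-1}E_0\varphi$ satisfies $R_Mu_M\to Ru$. We fix $M$ so that the resulting error in $X$, computed from (\ref{eq:amp}), is less than $\varepsilon/2$.

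$3)$ Take $N_1<\dots<N_M$ in $\mathcal N$ and write $\omega_k=\lambda_{N_k}$. We let $N_1\to\infty$, and require that $\omega_{k+1}$ be at distance larger than $2\omega_k$ from the rest of $\Lambda$. Together with (\ref{eq:calN}), this ensures that
\begin{equation}\label{eq:nonres}
\dist(\omega,\Lambda)\to\infty\quad\text{for }\ \omega=-\omega_k,\quad \omega=\omega_k+\omega_l,\quad \omega=\omega_k-\omega_l\ (k\ne l).
\end{equation}
With $\theta=b^2\cI\alpha_s$ in (\ref{eq:betaN}), set
\[
\tilde\alpha=\alpha_s+\sum_{k\le M}\beta_{N_k}[w_k],\qquad \hat y=u_M+\sum_{k\le M}e^{-i\omega_kt}v_k,\qquad v_k=-ib\,e^{-i\theta}\,\cI(w_ku_M).
\]
The control $\tilde\alpha$ has the required continuity and end values. Multiplying out,
\begin{equation}\label{eq:prod}
\tilde\alpha\hat y=R_Mu_M+\sum_{k\le M}e^{-i\omega_kt}g_k+\sum_\omega e^{-i\omega t}r_\omega,\qquad g_k=\alpha_sv_k+b^{-1}w_ke^{-i\theta}u_M .
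\end{equation}
The last sum runs over the frequencies in (\ref{eq:nonres}), with amplitudes independent of the $N_k$. Since $v_k'=-ib^2g_k$ and $v_k(0)=0$, we get from (\ref{eq:Ulim})
\[
(1+iU\tilde\alpha)\hat y-E_0\varphi=i\sum_ke^{-i\omega_kt}\big(U[\omega_k]-b^2\cI\big)g_k+i\sum_\omega e^{-i\omega t}U[\omega]r_\omega\longrightarrow0 .
\]
The norm $\|\tilde\alpha\|_\infty$ is bounded independently of the $N_k$, so $E_{\tilde\alpha}\varphi-\hat y\to0$ in $L^2$. By (\ref{eq:prod}), $\tilde\alpha E_{\tilde\alpha}\varphi$ converges weakly to $R_Mu_M$. It remains to take $N_1$ large.
\end{proof}

The set $\mathcal C=\{f>c\}$ is open and convex. If $\mathcal K\cup\{\alpha_1\}\subset X^{-1}(\mathcal C)$, the matrices $(1-s)X(\alpha_0)+sX(\alpha_1)$ form a compact subset of $\mathcal C$. For small $\varepsilon$, Proposition \ref{pr:path} then contracts $\mathcal K$ to a point inside $X^{-1}(\mathcal C)$. Thus this set, if nonempty, is path connected and has trivial homotopy groups. An open subset of a Hilbert space with these properties is contractible \cite{Pa}. This proves point $2)$ of Theorem \ref{th:1}.

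\section{Local controllability}\label{sec:loc}

In this section (\ref{eq:N}) is assumed, all states belong to $\cH$, and $\Phi\in\Sigma_n$, $\alpha\in\cA$ are fixed. We regard $\cH^n$ as a real Hilbert space, with the scalar product $\re(\cdot,\cdot)$.

\subsection{Regularity of the end-point map}

Let $\cW^\nu=\{\varphi\in\cH:\sum k^{4\nu}|(\psi_k,\varphi)|^2<\infty\}$, so that $\cW^1=\cW$. To avoid confusion with these spaces, the product of $n$ copies of $\cW$ is written $\cW^{\times n}$.

\begin{lemma}\label{le:reg}
For $\nu=1,2$, the operators $E_\alpha:\cW^\nu\to H^\nu(0,T)$ and $E_\alpha^*:H^\nu_0(0,T)\to\cW^\nu$ are bounded and depend analytically on the real function $\alpha\in H^\nu_0$. In particular, for $\alpha\in\cA$, $S_\alpha(T)$ is an isomorphism of $\cW$, and $\Gamma:\cA\to\cW^{\times n}$ is analytic. Moreover, for every interval $J\subset(0,T)$,
\begin{equation}\label{eq:obs}
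\|E_\alpha\varphi\|_{L^2(J)}\gtrsim\|\varphi\|,\qquad\varphi\in\cH .
\end{equation}
\end{lemma}

\begin{proof}
For $\alpha=0$ the bounds follow from (\ref{eq:ingham}) and integration by parts. On the functions $g\in H^\nu$ vanishing to order $\nu$ at $0$, use the norm $\|g^{(\nu)}\|_\gamma$. There $U$ commutes with $\partial_t^\nu$, so it has norm $\lesssim\gamma^{-1/2}$. Multiplication by $\alpha$ maps this space into $H^\nu_0$. Its norm is $\lesssim\|\alpha\|_{H^\nu}$ uniformly in $\gamma$, because $e^{-\gamma t}|g^{(j)}(t)|\lesssim\|g^{(\nu)}\|_\gamma$ for $j<\nu$. Hence $(1+i\alpha U)^{-1}$ is bounded on $H^\nu_0$ and analytic in $\alpha$. The same holds for $(1-i\alpha U^*)^{-1}$, since $g\mapsto\overline{g(T-\cdot)}$ exchanges $U$ and $U^*$. The first assertions now follow from
\begin{gather*}
E_\alpha=E_0-iU(1+i\alpha U)^{-1}\alpha E_0,\qquad E_\alpha^*=E_0^*(1-i\alpha U^*)^{-1},\\
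S_\alpha(T)=e^{-iTA}(1-iE_0^*\alpha E_\alpha),\qquad S_\alpha(T)^*=(1+iE_\alpha^*\alpha E_0)e^{iTA}.
\end{gather*}
On $J=(t_0,t_1)$, equation (\ref{eq:mild}) reads $y+iU(1_J\alpha y)=E_0e^{it_0A}S_\alpha(t_0)\varphi$. Then (\ref{eq:ingham}) and (\ref{eq:N}) give (\ref{eq:obs}).
\end{proof}

By (\ref{eq:obs}), the components of $y=E_\alpha\Phi\in H^1$ are linearly independent on every interval. We fix $h_1,\dots,h_n\in H^1_0(0,T)$ with $\int_0^Th_jy_i=\delta_{ij}$.

\subsection{The linearized map}

To remove the orthonormality constraint, we add a Hermitian $n\times n$ matrix $\sigma$ to the unknowns. For $x=(\beta,\sigma)$ with $\beta\in\cA$, let
\[
F(x)=S_\alpha(T)^*\Gamma(\alpha+\beta)(1+\sigma)-\Phi\in\cW^{\times n},\qquad Lx=dF(0)x=-iE_\alpha^*(\beta y)+\Phi\sigma .
\]
Besides the natural norm of $x$, we use the weaker norm $|x|_0=\|\beta\|+|\sigma|$. The orthogonal complement of the range of $L$ in $\cH^n$ is
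\[
\cZ=\{\Xi\in\cH^n:\ \im(y\eta^*)=0,\ \ \Phi^*\Xi+\Xi^*\Phi=0\},\qquad\eta=E_\alpha\Xi .
\]

\begin{lemma}\label{le:range}
$\cZ$ is a finite dimensional subspace of $\cW^{\times n}$, and the range of $L$ is $\cW^{\times n}\cap\cZ^\perp$. Each $Y$ in the range has a preimage $x$ with $|x|_0\lesssim\|Y\|$.
\end{lemma}

\begin{proof}
$1)$ Let $B\psi_k=b_k\psi_k$. We claim that, for $g\in H^1_0$, the operators
\[
K_g=E_\alpha^*gE_\alpha-\Big(\int_0^Tg\Big)B^2,\qquad K'_g\varphi=E_\alpha^*\big(g\,\overline{E_\alpha\varphi}\big)
\]
are compact on $\cH$ and on $\cW$. In both operator norms they depend continuously on $\alpha,g\in H^1_0$, so we may take $\alpha,g\in C_c^\infty$. They are then bounded on $\cW^2$. By interpolation, applied to their projections on the high modes, it suffices to prove compactness on $\cH$.

Let $\hat e_k=b_k\exp(-i\lambda_kt-ib_k^2\cI\alpha)$. One integration by parts gives
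\[
(1+iU\alpha)\hat e_k-E_0\psi_k=i\sum_{l\ne k}b_l^2\int_0^te^{-i\lambda_l(t-s)}\alpha\hat e_k\,ds=O\Big(\frac{\log(1+k)}k\Big).
\]
Thus $E_\alpha$ differs from the operator $\psi_k\mapsto\hat e_k$ by a Hilbert--Schmidt operator. Next, $(\hat e_k,g\hat e_k)=b_k^2\int g$, while
\[
(\hat e_k,g\hat e_l)=O(|k^2-l^2|^{-1})\quad(k\ne l),\qquad(\hat e_k,g\overline{\hat e_l})=O((k^2+l^2)^{-1}).
\]
Both families are square summable, and the claim follows.

$2)$ For $\Theta\in\cH^n$ put $\beta_\Theta=2\re\sum_jh_jE_\alpha\Theta_j$ and $\cT\Theta=E_\alpha^*(\beta_\Theta y)$. The real adjoints of $K_g$ and $K_g'$ are $K_{\bar g}$ and $K_g'$. Hence both $\cT$ and $\cT^*$ are equal to $B^2$ plus a compact operator, on $\cH^n$ and on $\cW^{\times n}$. By (\ref{eq:N}), they are Fredholm of index zero on both spaces.

The dimension of the kernel of $\cT$ on $\cW^{\times n}$ is at most its dimension on $\cH^n$. By density, the codimension of the range on $\cW^{\times n}$ is at least its codimension on $\cH^n$. As both indices vanish, these four numbers are equal. So the two kernels coincide, and $\cT\cW^{\times n}=\cW^{\times n}\cap(\ker\cT^*)^\perp$. The same argument gives $\ker\cT^*\subset\cW^{\times n}$.

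Therefore the range of $L$ contains $-i\cT\cW^{\times n}=\cW^{\times n}\cap(i\ker\cT^*)^\perp$, which proves the first two assertions. If $Y$ lies in this subspace, the solution of $-i\cT\Theta=Y$ with least $\cH^n$ norm belongs to $\cW^{\times n}$. It gives $\beta_\Theta\in\cA$ with $\|\beta_\Theta\|\lesssim\|\Theta\|\lesssim\|Y\|$. The remaining part of the range is finite dimensional, and its coordinates are continuous in the norm of $\cH^n$.
\end{proof}

\subsection{The second variation}

We call $\Xi\in\cZ\setminus\{0\}$ an \emph{obstruction} if $Q_\Xi(w)\ge0$ for all $w\in L^2(0,T)$ such that $z_w(T)=0$. For any $w$, the function
\begin{equation}\label{eq:circ}
w^\circ=w-\sum_jz_{w,j}(T)\,h_j
\end{equation}
satisfies this constraint. In particular, it is enough to test the inequality on $w\in H^1_0$.

\begin{proposition}\label{pr:open}
If there is no obstruction, properties (a) and (b) of Theorem \ref{th:2} hold.
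\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\cZ$. By (\ref{eq:second}),
\[
q(x):=\tfrac12\Pi\,d^2F(0)(x,x)=-\Pi\big[E_\alpha^*(\beta G_\alpha\beta y)+iE_\alpha^*(\beta y)\sigma\big].
\]
The traces of $\Phi$ and of the elements of $\cZ$ are bounded functions. So the bilinear map $q(\cdot,\cdot)$ is continuous in the norm $|\cdot|_0$.

$1)$ Let $w\in H^1_0$ with $z_w(T)=0$, and write $\beta_N=\beta_N[w]\in\cA$. By (\ref{eq:G}) and Lemma \ref{le:res},
\[
\|E_\alpha^*(\beta_Ny)\|^2=2\re(\beta_Ny,G_\alpha\beta_Ny)\to2\re\big(wy,\cI(wy)\big)=|z_w(T)|^2=0 .
\]
Lemma \ref{le:range} then provides $x_N[w]\in\ker L$ with $|x_N[w]-(\beta_N,0)|_0\to0$. This sequence is bounded in $|\cdot|_0$ and tends weakly to zero in $L^2$. By (\ref{eq:local}), $q(x_N[w])$ converges to the vector $v(w)\in\cZ$ defined by $\re(\Xi,v(w))=-Q_\Xi(w)$, $\Xi\in\cZ$.

$2)$ The finite sums of vectors $v(w)$ form a convex cone. Since there is no obstruction, this cone lies in no closed half space, and so it equals $\cZ$. Hence there are nonzero $w_1,\dots,w_r$ such that the vectors $v(w_i)$ span $\cZ$ and have sum zero. (If $\cZ=\{0\}$, take any one admissible $w_1\ne0$.) The map $\tau\mapsto\sum\tau_i^2v(w_i)$ on $\mathbb R^r$ vanishes at $(1,\dots,1)$, with surjective differential.

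Choose $N_1,\dots,N_r$ successively large and put $x_i=x_{N_i}[w_i]$. By weak convergence, the terms $q(x_i,x_j)$ with $i\ne j$ are as small as we wish, and the $x_i$ are linearly independent. Thus $\tau\mapsto q(\sum\tau_ix_i)$ is $C^1$ close to the previous map near $(1,\dots,1)$. It follows that there is $x_*$ with
\[
x_*\in\ker L\setminus\{0\},\qquad q(x_*)=0,\qquad dq(x_*)(\ker L)=\cZ .
\]

$3)$ Since $\Pi L=0$, the maps $F_\varepsilon(x)=\varepsilon^{-1}(1-\Pi)F(\varepsilon x)+\varepsilon^{-2}\Pi F(\varepsilon x)$ converge to $L+q$ in $C^1$ on bounded sets as $\varepsilon\to0$. The limit vanishes at $x_*$, where its differential is onto $\cW^{\times n}$. Graves' surjection theorem \cite{Gr} is stable under $C^1$ small perturbations. It gives $r_0>0$ such that, for all small $\varepsilon$, the image under $F_\varepsilon$ of the ball of center $x_*$ and radius $\frac12\|x_*\|$ contains the ball of center $0$ and radius $r_0$.

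Let $\Psi\in\Sigma_n$ be close to $\Gamma(\alpha)$ and $Y=S_\alpha(T)^*\Psi-\Phi$. If $Y\ne0$, take $\varepsilon=c\|Y\|_{H^2}^{1/2}$ with a large fixed $c$. We obtain a solution of $F(\beta,\sigma)=Y$ of norm $\lesssim\varepsilon$, that is, $\Gamma(\alpha+\beta)(1+\sigma)=\Psi$. Both tuples are orthonormal, so $(1+\sigma)^2=1$, and $\sigma=0$ as it is small. This proves (a). If $Y=0$, any small $\varepsilon$ gives a nonzero solution, again with $\sigma=0$. This proves (b).
\end{proof}

\subsection{Obstructions and uniqueness of the control}

The next lemma adapts the construction of the required supply in \cite{Wil}.

\begin{lemma}\label{le:P}
Let $\Xi$ be an obstruction. There is a nonincreasing Hermitian matrix function $P$ on $(0,T)$ such that $\eta=yP$ almost everywhere. Write $-dP=\rho\,d\mu$, with $\mu=-d\tr P$, $\rho\ge0$ and $\tr\rho=1$. Then $\mu$ is positive on every open interval, and
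\begin{equation}\label{eq:diss}
2Q_\Xi(w)\ge\int_{(0,T)}z_w\,\rho\,z_w^*\,d\mu\qquad\text{whenever }z_w(T)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $s(w;t_1,t_2)=2\re\int_{t_1}^{t_2}\bar wz_w\eta^*$. For $0<t<T$ and a row vector $z$, define
\[
p(t,z)=\inf\{s(w;0,t):z_w(t)=z\}.
\]
The components of $y$ are independent on every interval. So $z$ can be reached on $(0,t)$ and brought back to zero on $(t,T)$. By the definition of an obstruction, $p$ is finite, and
\begin{equation}\label{eq:back}
p(t,z_w(t))\ge-s(w;t,T)\qquad\text{if }z_w(T)=0 .
\end{equation}
A finite infimum of a Hermitian form over the fibers of a linear surjection is again a Hermitian form, its Schur complement. Thus $p(t,z)=zP(t)z^*$. Concatenating controls, we have for $t_1<t_2$
\[
p\Big(t_2,z+\int_{t_1}^{t_2}wy\Big)\le p(t_1,z)+2\re\int_{t_1}^{t_2}\bar w(t)\Big(z+\int_{t_1}^twy\Big)\eta(t)^*dt .
\]
The choice $w=0$ shows that $P$ is nonincreasing. Take now $w=(t_2-t_1)^{-1}$, and let $t_1,t_2$ tend to a continuity point $t$ of $P$. This gives
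\[
2\re z\,(Py^*-\eta^*)\le\re(y\eta^*)-yPy^*\quad\text{at }t,\ \text{for every }z .
\]
Hence $\eta(t)=y(t)P(t)$. An integration by parts between two continuity points yields
\[
s(w;t_1,t_2)=p(t_2,z_w(t_2))-p(t_1,z_w(t_1))+\int_{t_1}^{t_2}z_w\rho z_w^*\,d\mu .
\]
Add $s(w;0,t_1)\ge p(t_1,z_w(t_1))$ and (\ref{eq:back}) at $t_2$, and let $t_1\to0$, $t_2\to T$. We obtain (\ref{eq:diss}).

Finally, suppose that $\mu$ vanishes on an open interval. There $P$ is constant and $E_\alpha(\Xi-\Phi P)=0$, so $\Xi=\Phi P$ by (\ref{eq:obs}). The condition $\Phi^*\Xi+\Xi^*\Phi=0$ then gives $P=0$ and $\Xi=0$, a contradiction.
\end{proof}

\begin{proposition}\label{pr:rigid}
If there is an obstruction, both (a) and (b) fail.
\end{proposition}

\begin{proof}
Let $\Xi$ be an obstruction, $Q=Q_\Xi$ and $\tilde\alpha=\alpha+\beta\in\cA$. Put
\[
w_{k,M}=\beta\,\overline{E^M_{\tilde\alpha}\psi_k},\qquad Z(t)=E_{\tilde\alpha}^*(1_{[0,t]}\beta y).
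\]
By (\ref{eq:first}), $\|Z(T)\|=\|\Gamma(\tilde\alpha)-\Gamma(\alpha)\|$. Expanding $Q$ by means of (\ref{eq:circ}), we find
\[
|Q(w)-Q(w^\circ)|\lesssim|z_w(T)|\,\Big|\int_0^Twg\Big| ,
\]
where $g$ is a fixed finite family of $L^2$ functions, including the components of $y$. Moreover,
\[
\sum_k\Big|\int_0^T w_{k,M}\,g\Big|^2=\|E^{M*}_{\tilde\alpha}(\beta g)\|^2\lesssim\|\beta\|_\infty^2,\qquad\sum_k|z_{w_{k,M}}(T)|^2\to\|Z(T)\|^2 .
\]
Hence (\ref{eq:global}) and the Cauchy--Schwarz inequality give, for $\beta$ in a bounded set,
\begin{equation}\label{eq:key}
\re\big(\Xi,S_\alpha(T)^*\Gamma(\tilde\alpha)-\Phi\big)+\limsup_{M\to\infty}\sum_{k\le M}Q(w_{k,M}^\circ)\le c\,\|\beta\|_\infty\|Z(T)\| .
\end{equation}
All the terms of the sum are nonnegative.

$1)$ The tuple $\Phi_\varepsilon=(\Phi+\varepsilon\Xi)(1+\varepsilon^2\Xi^*\Xi)^{-1/2}$ belongs to $\Sigma_n$. If (a) held, $S_\alpha(T)\Phi_\varepsilon$ would be reached with $\|\beta\|_\infty\lesssim\varepsilon^{1/2}$. Then (\ref{eq:key}) would give $\varepsilon\|\Xi\|^2\lesssim\varepsilon^{3/2}$, which is false for small $\varepsilon>0$.

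$2)$ Suppose $\Gamma(\tilde\alpha)=\Gamma(\alpha)$, so that $Z(T)=0$. Let $e_k=E_{\tilde\alpha}\psi_k\in H^1$ for $k\in D$. The rows of $Z$ are the $C^1$ functions
\[
z_k(t)=(\psi_k,Z(t))=\int_0^t\beta\bar e_ky .
\]
For fixed $k$ we have $w_{k,M}^\circ\to\beta\bar e_k$ in $L^2$, so (\ref{eq:key}) gives $Q(\beta\bar e_k)=0$. By (\ref{eq:diss}), $Z(t)\rho(t)=0$ for $\mu$-almost every $t$. Thus $Z(t):\mathbb C^n\to\cH$ has a nontrivial kernel for a dense set of times.

Assume that $\beta$ has no zero on some open interval $J$. Shrinking $J$ around a point where the rank of $Z$ is maximal, we may suppose that the rank is constant, hence less than $n$. We may also suppose that $\ker Z(t)$ is defined by a fixed finite set of independent rows. This kernel then has a basis of $C^1$ sections. For any such section $v(t)$, differentiation of $z_kv=0$ gives
\[
\beta\,\bar e_k\,(yv)=-z_kv'\qquad\text{for all }k\in D .
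\]
If $yv$ were nonzero at some point, $\sum_k|e_k|^2=\|Zv'\|^2/|\beta\,yv|^2$ would be bounded on a subinterval. This contradicts (\ref{eq:obs}), since $D$ is infinite. So $yv=0$, and consequently $Zv'=0$. As the derivative of every section stays in the kernel, the kernel is independent of $t$. A fixed nonzero vector $v$ therefore satisfies $E_\alpha(\Phi v)=yv=0$ on $J$, again contradicting (\ref{eq:obs}). We conclude that $\beta=0$.
\end{proof}

Propositions \ref{pr:open} and \ref{pr:rigid} prove point $1)$ of Theorem \ref{th:2}.

\subsection{A uniform time}\label{sec:time}

By (\ref{eq:ingham}) and (\ref{eq:N}), there are constants $0<c_1\le c_2$, depending only on $V$ and $a$, such that $c_1\le E_0^*1_JE_0\le c_2$ on $\cH$ for every interval $J\subset(0,T)$ of length $\pi$. Let $r\ge0$ be the least integer with $(1-c_1/c_2)^r\le c_1/c_2$, and put $T_0=(r+1)\pi$. For $V=0$ and $a=0$, the $\lambda_k$ with $k\in D$ differ by even integers and $b_k^2=1/\pi$. In this case $c_1=c_2=1$, $r=0$ and $T_0=\pi$.

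\begin{proposition}\label{pr:time}
If $T>2T_0$, there is no obstruction.
\end{proposition}

\begin{proof}
$1)$ Let $0<t_0<t_1=t_0+T_0<T$. We construct a linear map $\varphi\mapsto g_\varphi$ from $\cH$ to $L^2(t_0,t_1)$ such that
\begin{equation}\label{eq:drain}
E_0^*g_\varphi=\varphi,\qquad\|E_0^*(1_{[s,t_1]}g_\varphi)\|\le\|\varphi\|\quad\text{for }t_0\le s\le t_1 .
\end{equation}
Divide $(t_0,t_1)$ into $r+1$ intervals of length $\pi$. Call $\varphi-E_0^*(1_{[t_0,s]}g_\varphi)$ the remainder at time $s$, and denote by $\varphi'$ its value at the beginning of the current interval $J$. On each of the first $r$ intervals take $g_\varphi=c_2^{-1}E_0\varphi'$. The remainder has norm at most $\|\varphi'\|$ during the interval, and at most $(1-c_1/c_2)\|\varphi'\|$ at its end. On the last interval take $g_\varphi=E_0(E_0^*1_JE_0)^{-1}\varphi'$. The remainder has norm at most $(c_2/c_1)\|\varphi'\|\le\|\varphi\|$, and vanishes at $t_1$. This proves (\ref{eq:drain}).

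$2)$ Suppose that $\Xi$ is an obstruction, and let $P$ be given by Lemma \ref{le:P}. Put
\[
\hat\Phi(t)=e^{itA}S_\alpha(t)\Phi,\qquad\Omega(t)=e^{itA}S_\alpha(t)\big(\Xi-\Phi P(t)\big).
\]
By (\ref{eq:mild}) and $\eta=yP$, the terms containing $\alpha$ cancel in $d\Omega$. Coefficient by coefficient, we obtain $d\Omega=\hat\Phi\rho\,d\mu$. Furthermore,
\[
\sum_{k\le M}b_ke^{-i\lambda_kt}(\psi_k,\Omega(t))=(E_0^M\Xi-iU^M\alpha\eta)-(E_0^M\Phi-iU^M\alpha y)P\longrightarrow\eta-yP=0
\]
in $L^2(t_0,t_1)$. Choose $t_0,t_1$ among the continuity points of $P$. Apply (\ref{eq:drain}) to the components of $\hat\Phi(t_0)$, obtaining a row vector $g$, and let $Y(s)=E_0^*(1_{[s,t_1]}g)$. Pair the last limit with $g$ and integrate by parts. The result is
\[
-\big(\hat\Phi(t_0),\Omega(t_0)\big)=\int_{t_0}^{t_1}\tr\big(Y^*\hat\Phi\rho\big)\,d\mu .
\]
The real part of the left side is $\tr P(t_0)$, because $\re(\Phi,\Xi)=0$. The operators $Y(s)$ and $\hat\Phi(s)$ from $\mathbb C^n$ to $\cH$ have norm at most one. Therefore
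\[
\tr P(t_0)\le\mu([t_0,t_1])=\tr P(t_0)-\tr P(t_1).
\]
So $\tr P\le0$ almost everywhere on $(T_0,T)$.

Running the construction of step $1)$ from right to left, and starting from $\hat\Phi(t_1)$, we get in the same way $-\tr P(t_1)\le\tr P(t_0)-\tr P(t_1)$. So $\tr P\ge0$ almost everywhere on $(0,T-T_0)$. It follows that $\mu$ vanishes on $(T_0,T-T_0)$, against Lemma \ref{le:P}.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:2}]
By Propositions \ref{pr:open} and \ref{pr:time}, we can take $T_*=2T_0$. For the lower bound let $V=0$, $a=0$, $n=1$, $\alpha=0$ and
\[
\Phi=\frac1{\sqrt{2\pi}}\Big(\cos\frac x2-\cos\frac{3x}2\Big),\qquad\Xi=\frac i{\sqrt{2\pi}}\Big(\cos\frac x2+\cos\frac{3x}2\Big).
\]
Then $(\Phi,\Xi)=0$, $y=i\sqrt{2/\pi}\,e^{-5it/4}\sin t$ and $\eta=y\cot t$. Hence $\Xi\in\cZ$ and, for $T<\pi$,
\begin{equation}\label{eq:ex}
2Q_\Xi(w)=|z_w(T)|^2\cot T+\int_0^T\frac{|z_w|^2}{\sin^2t}\,dt .
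\end{equation}
For $T=\pi$ and $z_w(T)=0$, the formula holds without the first term. Thus $\Xi$ is an obstruction for every $T\le\pi$, and point $2)$ is proved.

Let now $T>T_*$, and let $\alpha$ be a local maximum of $\mathcal F\circ\Gamma$. By (a), $\Psi=\Gamma(\alpha)$ is a local maximum of $\mathcal F$ on $\Sigma_n$. Given $\Psi'\in\Sigma_n$, let $\mathcal E$ be the finite dimensional space spanned by the components of $\Psi$ and $\Psi'$. The function $u\mapsto\mathcal F(u\Psi)$ on the unitary group of $\mathcal E$ has a local maximum at the identity. We recall the classical argument (cf.\ \cite{RHR}) showing that it is global.

In the first case the function is $\tr(u\varrho u^*O_{\mathcal E})$, where $\varrho=\sum p_j\Psi_j(\Psi_j,\cdot)$ and $O_{\mathcal E}$ is the compression of $O$. The first variation shows that $\varrho$ and $O_{\mathcal E}$ commute. Rotations in the plane of two common eigenvectors show that their eigenvalues are ordered in the same way. Von Neumann's trace inequality then gives the claim.

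In the second case the function is $|\tr(Wu)|^2$ for an operator $W$ on $\mathcal E$. After a change of phase, $\tr W\ge0$, and $\re\tr(Wu)$ has a local maximum at the identity. The first two variations give $W=W^*\ge0$, so $|\tr(Wu)|\le\tr W$.

In both cases $\mathcal F(\Psi')\le\mathcal F(\Psi)$, which proves point $3)$.
\end{proof}

\begin{remark}
For $T\le\pi/2$, the form (\ref{eq:ex}) is nonnegative on all of $L^2$. By (\ref{eq:global}), $\alpha=0$ is then a global maximizer of $\re(e^{-iTA}\Xi,S_\alpha(T)\Phi)$. The maximum is $0$, although the initial and target states are both unit vectors. Thus point $1)$ of Theorem \ref{th:1} has content also when the target is out of reach.
\end{remark}

\end{document}
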